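# From constant-memory policies to growing spawning monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer, Küster and Vegliach monitor the first-order temporal logic $\mathrm{LTL}^{\mathrm{FO}}$ with spawning automata. They state that their monitor is trace-length independent whenever the policy permits this. We show that the statement fails, and that generating better automata cannot restore it.

For every $k$ we give a safety policy over ordered data with a complete monitor that stores $k$ values. Yet every spawning automaton for it, of any level, must keep $\Omega(n^k)$ different subautomata on some trace of length at most $n$. The exponent is exact. The bound makes two assumptions, both met by the original construction: subautomata have boundedly many states and children, and the monitor does not exploit logical relations between submonitors started at different times. It allows arbitrary transition functions, exact verdicts for each submonitor and optimal Boolean simplification. The second assumption cannot be dropped.

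For the original algorithm, we obtain the same growth at quantifier depth $k$ without function symbols, however the policy is rewritten in its signature.

## 1 Introduction

A runtime monitor reads the events of a running system and reports when a policy has been satisfied or violated. As the system may run indefinitely, the monitor should not grow with the number of events. Bauer, Küster and Vegliach [3] call this requirement *trace-length independence*. Their monitor for $\mathrm{LTL}^{\mathrm{FO}}$ is based on *spawning automata* (SAs), which start a subautomaton for each value bound by a quantifier.

Some policies force every monitor to grow. For the others, [3, §7] states that the SA-based monitor has size $O(|\sigma|^{\mathrm{depth}(\varphi)}\cdot 2^{|\mathrm{cl}(\varphi)|})$, where $\sigma$ is the current event.

A poorly phrased policy already contradicts this. Take "each value is exceeded by some value in every later event". On the trace $1,2,3,\ldots$ it leaves one submonitor per event. However, replacing "every later event" by "the next event" gives an equivalent policy whose submonitors finish after one step. One could therefore hope that a better formula, or a better translation into SAs, always removes unnecessary growth. Since the automata are precomputed, even an expensive translation would be acceptable.

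We show that this hope fails in two ways. Firstly, there are policies of quantifier depth $k$, without function symbols, that have complete trace-length independent monitors. For every equivalent sentence over the same signature, the algorithm of [3] keeps $\Omega(n^k)$ valuations after $n$ suitable events of bounded size.

Secondly, and this is the main result, with ordered data the obstacle lies in the automaton model itself. We give a policy that needs only $k$ registers, and prove an $\Omega(n^k)$ bound for all SAs whose subautomata have boundedly many states and children. The bound applies to every method of discarding submonitors that treats those started at different times as independent. For $k\geq2$, such a monitor holds asymptotically more subautomata than the trace has events.

The cost model is defined in §2. The two bounds follow in §3 and §4, and §5 discusses related work. Full proofs are in the appendix.

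## 2 Spawning monitors—Formal definitions and notation

We use $\mathrm{LTL}^{\mathrm{FO}}$ as in [3], over the domain $\mathbb N$. A *letter* consists of a first-order structure and an *event*, which is a finite set of actions such as $p(5)$. The event interprets the $\mathbf U$-operators. The structure interprets the $\mathbf I$-operators, which may change over time, and the function symbols, which may not. In $\forall x{:}p.\,\psi$, the variable ranges over those $d$ for which $p(d)$ is in the current event. Positions are numbered from 1, and $[N]=\{1,\dots,N\}$.

A prefix is *good* (resp. *bad*) if all its infinite extensions satisfy (resp. violate) the policy. A monitor is *complete* if it reports exactly the good and the bad prefixes. It is *trace-length independent* if, for every $b$, it stores boundedly many domain values and bits on traces with at most $b$ actions per event.

An SA $\mathcal B$ of level $l$ is a generalised Büchi automaton with a spawning function $\delta_\downarrow$. This maps each state and letter to a positive Boolean formula over SAs of lower level, and is $\top$ at level 0. A run is accepting if it meets the Büchi condition and every formula spawned along it is true. Here a subautomaton is true if it accepts the suffix beginning at the position where it was spawned.

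The *children* of $\mathcal B$ on a letter $a$ are the SAs occurring in some $\delta_\downarrow(q,a)$. The *state language* $\mathcal L(\mathcal B,q)$ is the language accepted from $q$. In [3], a sentence $\varphi$ is translated into an equivalent SA $\mathcal A_\varphi$, whose subautomata $\mathcal A_{\theta,v}$ are given by a formula and a valuation. Their monitor, Algorithm M, uses Algorithm T to maintain a buffer of runs and pending obligations.

**Definition 1.** An SA $\mathcal A$ is *bounded* if there is a constant $c$ with the following property. Every SA obtained from $\mathcal A$ by spawning zero or more times on single-action letters has at most $c$ states, and at most $c$ children on each such letter.

Every $\mathcal A_\varphi$ is bounded, whichever Büchi automaton generator is used. Boundedness prevents an SA from hiding data in ever larger state sets. It does not restrict the tests made on values.

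Fix an SA $\mathcal A=\mathcal B_0$ and a trace $u=u_1\ldots u_n$. A *submonitor* is a sequence
$$\nu=(i_1,\mathcal B_1)\ldots(i_e,\mathcal B_e),\qquad 1\le i_1\le\dots\le i_e\le n,$$
in which $\mathcal B_j$ is a child of $\mathcal B_{j-1}$ on $u_{i_j}$. We say that $\nu$ *binds* the positions $i_1,\dots,i_e$, *starts* at $i_e$ and has automaton $\mathcal B_e$. Its children are its extensions by one pair. The empty sequence is the *root*, which starts at 1 and binds nothing.

Let $\nu$ have automaton $\mathcal B$ and start at $i$. For an infinite continuation $w$, let $\nu(w)$ be the truth value of $u_i\ldots u_nw\in\mathcal L(\mathcal B)$. The *buffer formula* of $\nu$ is
$$\beta_\nu=\bigvee_{\rho}\Big(X_{\rho(n+1)}\wedge\bigwedge_{j=i}^{n}\delta_\downarrow(\rho(j),u_j)\Big).$$
Here $\rho(i),\dots,\rho(n+1)$ ranges over the runs of $\mathcal B$ on $u_i\ldots u_n$ from an initial state. Each $X_q$ is a variable, and an SA $\mathcal C$ spawned at $j$ is read as the variable $Y_\mu$ of the child $\mu=\nu(j,\mathcal C)$.

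A *scenario* is a family $(w,w_1,\dots,w_n)$ of continuations. It makes $X_q$ true iff $w\in\mathcal L(\mathcal B,q)$, and sets $Y_\mu=\mu(w_j)$ for each child $\mu$ started at $j$. It is *uniform* if all its continuations are equal. By the definition of acceptance,
$$\beta_\nu\text{ has the value }\nu(w)\text{ in the uniform scenario of }w.\tag{1}$$

**Definition 2.** A set $P$ of submonitors is *adequate* for $u$ if it contains the root and every $\nu\in P$ satisfies the following. Whenever two scenarios agree on all $X_q$, and on $Y_\mu$ for all children $\mu\in P$ of $\nu$, they give $\beta_\nu$ the same value. The *cost* of $P$ is the number of different automata among its members.

Thus a child may be discarded as soon as its verdict is determined, even if no algorithm could find this out. It may also be discarded when Boolean simplification removes it, or when retained siblings started at the same position determine it. Buffers and duplicate automata cost nothing. What the definition excludes is the use of implications or equivalences between children started at different positions, or between children and the current states.

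Call a submonitor of Algorithm M *live* if it is the root or still occurs in the buffer of a live parent.

**Lemma 1.** *As long as Algorithm M has not returned a verdict, its live submonitors form an adequate set.*

*Proof (Idea).* Algorithm T simplifies $\beta_\nu$ only by substituting sound verdicts and deleting runs that cannot accept.

Both lower bounds compare two continuations $w^0,w^1$. A submonitor $\nu$ is *sensitive* to them if $\nu(w^0)\ne\nu(w^1)$. It is *decisive* if some state language of its automaton contains exactly one of them.

## 3 Cost of spawning in the relational case

Let $a_1,\dots,a_k,p$ be unary $\mathbf U$-operators, $stop$ a nullary one, and $r$ a $k$-ary $\mathbf I$-operator. Read $a_i(y)$ as "session $y$ of kind $i$ is active". Define
$$\begin{aligned}
held_i&=\exists y{:}a_i.\ (a_i(y)\ \mathsf U\ stop),\\
\theta_{k+1}&=\neg stop\ \mathsf U\ (stop\wedge\neg r(x_1,\dots,x_k)),\\
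\theta_i&=(\neg stop\wedge\neg held_i)\ \mathsf U\ (\neg stop\wedge held_i\wedge\exists x_i{:}p.\ \theta_{i+1}),
\end{aligned}$$
and let $\chi_k=\neg\theta_1$. This is a safety policy of depth $k$. For $k=1$, it considers the oldest session that lasts until the first $stop$. The $p$-values seen when that session began must satisfy $r$ at the $stop$.

**Theorem 1.** *Let $k\geq1$.*

1. *The policy $\chi_k$ has a complete trace-length independent monitor. It stores $O(b^2)$ values if events have at most $b$ actions.*
2. *Let $\psi$ be an equivalent sentence over the same signature, possibly with equality, and let $D=\mathrm{depth}(\psi)$. For every $n\ge k$ there is a trace of length $n$, with $k(D+1)+1$ actions per event, after which the live submonitors of Algorithm M for $\psi$ carry at least $2^{-D}\binom nk$ different valuations.*

*Proof (Idea).* With $D+1$ sessions of each kind, Algorithm M cannot notice whether one of them began late. It must therefore prepare for every choice of $k$ starting times.

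On events of bounded size, a sentence of depth $k$ gives rise to only $O(n^k)$ valuations in total. So $\chi_k$ attains the worst growth possible at its depth, although it has a trace-length independent monitor.

## 4 Cost of spawning in the ordered case

The proof of Theorem 1 relies on how SAs are generated from formulae, and on how Algorithm M reaches its verdicts. We now remove both dependencies.

### 4.1 The policy

Keep $p$, $stop$ and $r$, and add the function $f(x,y)=\max(x+1,y)$. The formula $le(x)=\forall y{:}p.\,\neg p(f(x,y))$ holds iff no current $p$-value exceeds $x$. Define
$$\begin{aligned}
top(x)&=le(x)\ \mathsf U\ stop,\qquad peak=\exists x{:}p.\ top(x),\\
\psi_{k+1}&=\neg stop\ \mathsf U\ (stop\wedge\neg r(x_1,\dots,x_k)),\\
\psi_i&=(\neg stop\wedge\neg peak)\ \mathsf U\ \big(\neg stop\wedge\exists x_i{:}p.\,(top(x_i)\wedge\mathsf X\psi_{i+1})\big),
\end{aligned}$$
and let $\varphi_k=\neg\psi_1$. This is a safety policy of depth $k+1$.

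A *peak* is a position before the first $stop$ whose largest $p$-value is not exceeded later before that $stop$. If there are at least $k$ peaks, the policy requires the values of the first $k$ to satisfy $r$ at the $stop$. For example, $\varphi_1$ says that when an auction closes, the highest bid passes the check $r$.

**Theorem 2.** *Let $k\geq1$.*

1. *The policy $\varphi_k$ has a complete monitor that stores at most $k$ values and a constant number of bits.*
2. *For every bounded SA $\mathcal A$ with $\mathcal L(\mathcal A)=\mathcal L(\varphi_k)$ there is an $\varepsilon>0$ with the following property. For all large $n$, there is a trace of at most $n$ single-action events for which every adequate set has cost at least $\varepsilon n^k$.*
3. *For $\mathcal A_{\varphi_k}$, the live submonitors after $n$ single-action events have cost $O(n^k)$.*

The difficulty in part 2 is that an SA can learn a great deal from its children. For instance, a child can report that the next several values are smaller than its own, so that nothing needs to be kept for them. We construct traces on which such reports save only a constant factor.

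### 4.2 Trace construction

Fix $\mathcal A$ as in part 2, with level $l$ and bound $c$. We identify a number $d$ with the letter that has event $\{p(d)\}$ and empty $r$. Number the states of each automaton, and its children on each letter $d$, by initial segments of $[c]$. For $\alpha\in[c]^e$ and $\vec d\in\mathbb N^e$, where $e\le l$, let $\mathcal A[\alpha,\vec d]$ be the SA reached by taking child $\alpha_1$ on $d_1$, then child $\alpha_2$ on $d_2$, and so on, if these exist.

For a $k\times N$ array $E$ of values and a set $Z\subseteq[N]^k$, let $\langle E,Z\rangle$ be the following continuation. Its first letter has event $\{stop\}$ and
$$r=\{(E_{1,\zeta_1},\dots,E_{k,\zeta_k})\mid\zeta\in Z\}.$$
In all later letters, the event and $r$ are empty.

Call $E$ a *grid* if its rows are strictly increasing and span disjoint intervals $I_1>\dots>I_k$. A tuple $\vec d$ *misses* the grid if each $I_a$ contains at most one of the values occurring in $\vec d$, any such value is an entry of row $a$, and some $I_a$ contains none.

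**Lemma 2.** *There are a number $N$, an infinite $H\subseteq\mathbb N$ and distinct $Z^0,Z^1\subseteq[N]^k$ such that the following hold for values from $H$ and all $\alpha,q,Z$.*

*(a) The order type of $(\vec d,d')$ determines whether $\mathcal A[\alpha,\vec d]$ exists, its states and initial states, and its transitions and number of children on $d'$. It also determines the formulae spawned on $d'$, as Boolean functions of the numbered children.*

*(b) The order type of $(\vec d,E)$ determines whether $\langle E,Z\rangle\in\mathcal L(\mathcal A[\alpha,\vec d],q)$.*

*(c) If $\vec d$ misses the grid $E$, no state language of $\mathcal A[\alpha,\vec d]$ separates $\langle E,Z^0\rangle$ from $\langle E,Z^1\rangle$.*

*Proof (Idea).* By Ramsey's theorem and counting.

A *configuration* $(\vec d;v;E)$ consists of a tuple, a non-empty word of values and an array. It is *$(\alpha,Z)$-accepting* if $\mathcal A[\alpha,\vec d]$ exists and accepts $v\langle E,Z\rangle$. A *block* is a non-empty factor of $v$ such that no other entry of the configuration has a value in the closed interval spanned by the factor.

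A *pattern* is a finite word of distinct values, up to order isomorphism. The pattern $x\oplus y$ is $x$ followed by $y$, with all of $y$ above all of $x$.

**Lemma 3.** *Over $H$, whether a configuration is $(\alpha,Z)$-accepting depends only on its order type. Moreover, there are a non-empty pattern $g$ and a number $n_0$ with the following property. For every pattern $y$ there is a pattern $y^*$ of length at most $n_0$ such that replacing a block $g$ by a block $g\oplus y\oplus y^*$ never changes acceptance.*

*Proof (Idea).* Acceptance is definable in monadic second-order logic. Hence patterns form a finite monoid up to interchangeability, and we take $g$ from a minimal right ideal.

For $m\ge k$, put $n=m(|g|+1)$. In $H$, reserve copies $g_1,\dots,g_m$ of $g$ and values $h_j^0,h_j^1$ such that
$$g_1<h_1^0<g_2<h_2^0<\dots<g_m<h_m^0<h_m^1<\dots<h_2^1<h_1^1.$$
Leave at least $m(n+n_0)+2kN$ elements of $H$ between consecutive reserved values. For $s\in\{0,1\}^m$, define the trace
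$$u(s)=h_1^{s_1}g_1\ h_2^{s_2}g_2\ \ldots\ h_m^{s_m}g_m .$$
We call $h_j^{s_j}g_j$ *piece $j$*, and its first position *head $j$*. A head is *raised* if its bit is 1. A raised head exceeds everything after it, whereas all other entries lie below all later pieces. So if at least $k$ heads are raised and $stop$ comes next, the first $k$ peaks are the first $k$ raised heads.

### 4.3 The lower bound

Raising an early head can make a later one irrelevant to the policy. The next lemma shows that a submonitor cannot profit from this unless it binds the early head.

**Lemma 4.** *Let $s$ arise from $s'$ by raising the heads in a set $J$. Let $\nu$ be a submonitor on $u(s')$ that binds none of these heads.*

*(a) Then $\nu$ is a submonitor on $u(s)$. Its buffer formula is the same Boolean function on both traces, if children are matched by starting position and number.*

*(b) Let $E$ be an array over $H$ with all entries above $h_m^0$. For every $Z$ and every position $i$, there is a continuation $w$ such that each child of $\nu$ started at $i$ has the same value on $u(s)$ with $w$ as its match has on $u(s')$ with $\langle E,Z\rangle$.*

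*Proof (Idea).* Suppose a child has read a raised head followed by $g$ and a lower word $y$. The continuation $y^*$ makes this look like $g$ alone. The continuation then replays $y$ above the head.

*Proof of Theorem 2 (Idea).* Choose $s$ at random, and consider $k$ raised heads. Lowering the other heads before the last of them makes them the first $k$ peaks. A tree of constant size then witnesses that some submonitor must bind all $k$. With constant probability, this tree binds none of the lowered heads, and Lemma 4 carries it back to $u(s)$.

The independence of submonitors is necessary for the bound.

**Theorem 3.** *If Definition 2 is restricted to uniform scenarios, then $\mathcal A_{\varphi_k}$ has an adequate set of constant size on every trace whose events have the form $\{p(d)\}$.*

*Proof (Idea).* Each submonitor keeps only the children started at its next candidate peak.

## 5 Related work

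The closest work is [3], which introduces SAs and the size bound examined here. It also gives a policy for which all monitors grow. Its journal version [4] adds a classification of monitorable languages related to such growth. The policies above are of a different kind, since they have small monitors and the growth is caused by spawning.

Jin et al. [8] develop garbage collection for the instances of parametric monitors. Theorem 2 limits what discarding instances can achieve for SAs. Hublet et al. [7] also study monitors whose state follows the syntax of a formula, in order to change policies at runtime. The rewriting monitors of [2, 6] can identify equal subformulae created at different times, and our bounds are not claimed for them.

Clemente et al. [5] ask when a register automaton has a deterministic equivalent. Here a small deterministic monitor exists, and the question is whether a given architecture can match it. Tan [12] shows that pebble automata, whose stack discipline resembles nested spawning, cannot recognise some languages of deterministic register automata. In contrast, SAs do recognise our policies. The separation concerns what they must keep while reading a prefix.

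The tools are classical. Using Ramsey's theorem to obtain order invariance is familiar from Yao [13]. The logical description in Lemma 3 parallels the one for pebble automata by Neven et al. [10], and block replacement is an instance of the composition method (cf. [9]). The counting in Lemma 2(c) resembles arguments for addressing functions under simultaneous messages [1].

## 6 Conclusions

Table 1 summarises the results. The size bound of [3, §7] does not hold, and no translation into bounded SAs can make it hold for monitors that keep an adequate set. Theorem 3 shows where an improvement can come from: the monitor has to relate pending submonitors to each other and to its current states.

**Table 1.** Overview of lower bounds.

| Policy | Depth | A complete monitor stores | Lower bound | Applies to |
|---|---|---|---|---|
| $\chi_k$ | $k$ | $O(b^2)$ values | $\Omega(n^k)$ valuations | Algorithm M, for all equivalent sentences over the signature |
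| $\varphi_k$ | $k+1$ | $k$ values | $\Omega(n^k)$ automata | All adequate sets, for all equivalent bounded SAs |

We leave open whether a bound as general as Theorem 2 holds for a policy that compares values only for equality.

## A Detailed proofs

### Proof of Lemma 1

Read the buffer of a live $\nu$ as a disjunction over its entries, each being the conjunction of $X_q$ and the entry's obligations. This formula arises from $\beta_\nu$ by substituting the verdicts of children and propagating constants. Runs that cannot be extended to meet the Büchi condition may also have been deleted.

Every verdict $\top$ (resp. $\bot$) is issued on a good (resp. bad) prefix, also under a non-empty valuation [3, Theorem 7 and its proof]. Hence a substituted variable has the substituted value in every scenario. A run that cannot be extended ends in a state whose variable is false in every scenario.

So the buffer agrees with $\beta_\nu$ in all scenarios. It mentions only state variables and live children. ∎

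### Proof of Theorem 1

*Part 1.* Suppose the first $stop$ is at position $e$. Among the actions $a_i(y)$ at position $e-1$, let $s_i$ be the earliest position from which one of them has occurred without interruption. Before $e$, the formula $held_i$ holds exactly from $s_i$ on, and nowhere if $s_i$ is undefined. So $\chi_k$ is violated iff all $s_i$ are defined and there are $p$-values $x_i$ at the positions $\max(s_1,\dots,s_i)$ for which $r(x_1,\dots,x_k)$ fails at $e$.

For each action $a_i(y)$ of the latest event, the monitor stores $y$ and the $p$-values seen when the action's uninterrupted occurrence began. It also stores the relative order of these starting times. This information is easily updated, contains at most $b+b^2$ values and determines the verdict at the first $stop$.

No earlier prefix is good or bad. A continuation without $stop$ satisfies the policy. It is violated by an empty event, followed by $\{p(0),a_1(0),\dots,a_k(0)\}$ and then $stop$ with empty $r$.

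*Part 2.* Choose disjoint sets $K_1,\dots,K_k$ of $D+1$ values each, elements $\kappa_i\in K_i$, and further distinct values $d_1,\dots,d_n$. Let $u$ have empty $r$ and the events
$$\{p(d_j)\}\cup\{a_i(y)\mid i\le k,\ y\in K_i\},\qquad j=1,\dots,n.$$
For $t=(t_1<\dots<t_k)$ in $[n]$, obtain $u^t$ from $u$ by deleting each $a_i(\kappa_i)$ at the positions before $t_i$.

*Claim 1. After $u^t$, the valuation of some live submonitor contains $d_{t_1},\dots,d_{t_k}$.*

Let $w^0$ and $w^1$ have the events $\{a_1(\kappa_1),\dots,a_k(\kappa_k)\},\{stop\},\emptyset,\emptyset,\ldots$ Let $r$ be empty throughout, except that it holds for $(d_{t_1},\dots,d_{t_k})$ at the $stop$ of $w^1$. Then $u^tw^1$ satisfies $\chi_k$ and $u^tw^0$ does not, so the root is sensitive.

By (1) and Lemma 1, a live sensitive submonitor that is not decisive has a live sensitive child. As levels decrease, some live submonitor is decisive. All terms are variables, and the two continuations offer only the $\kappa_i$ to quantifiers. The decisive automaton can therefore test the tuple on which they differ only if its valuation contains all $d_{t_i}$.

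*Claim 2. Every submonitor that is live after $u^t$ is live after $u$.*

Consider a call of Algorithm M with formula $\theta$ and valuation $v$, started at position $j$. Assume that $v$ has at most $D-\mathrm{depth}(\theta)$ values, and contains $\kappa_i$ only if $j\ge t_i$. All calls on $u^t$ satisfy this. We show by induction on $\mathrm{depth}(\theta)$ that the call deletes the same runs and obligations, and issues the same verdicts, at the same times on both traces.

From position $j$ on, all atoms have the same values under $v$ on both traces. So the transitions agree, both for $\theta$ and for $\neg\theta$. Children that exist on both traces issue the same verdicts by induction.

The only additional children on $u$ bind some $\kappa_i$ at a position before $t_i$. In that case $v$ does not contain $\kappa_i$ and has fewer than $D$ values. Hence it omits some other $\kappa'\in K_i$. Exchanging $\kappa_i$ and $\kappa'$ preserves $u$ and $v$. So the additional child issues the same verdicts as the corresponding child for $\kappa'$, which exists on both traces.

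These two children always occur in the same conjunction or disjunction. The additional operand therefore does not change when an obligation reduces to $\top$ or $\bot$. This completes the induction and proves the claim.

By the two claims, each of the $\binom nk$ sets $\{d_{t_1},\dots,d_{t_k}\}$ is contained in a valuation that is live after $u$. A valuation has at most $D$ values, so it contains at most $2^D$ of these sets. ∎

### Proof of Lemma 2

Put $N=1+(c+1)^{l+1}(l+k)^{l+k}$. We use Ramsey's theorem [11] in the following form. Given finitely many finite colourings of tuples of bounded length over $\mathbb N$, there is an infinite $H$ on which each colour depends only on the order type of the tuple. As $\mathcal A$ is bounded, the data in (a) and (b) are such colourings. This gives $H$.

For (c), fix the length of $\vec d$ and suppose that $\vec d$ misses the grid $E$. The order type of $(\vec d,E)$ is determined by two things:

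- the order type obtained by collapsing each $I_a$ to a point;
- the entry that $\vec d$ uses in each of at most $k-1$ rows.

This leaves at most $(l+k)^{l+k}N^{k-1}$ possibilities. There are at most $(c+1)^{l+1}$ pairs $(\alpha,q)$.

By (b), the answers to all questions $\langle E,Z\rangle\in\mathcal L(\mathcal A[\alpha,\vec d],q)$, where $\vec d$ misses $E$, are thus described by fewer than $N^k$ bits for each $Z$. There are $2^{N^k}$ sets $Z$, so two of them receive the same answers. ∎

### Proof of Lemma 3

View a configuration as a finite structure whose elements are its entries. It carries their order of appearance, the comparison of their values, and unary predicates for the three parts.

For all $\alpha$ and $Z$ there is a monadic second-order formula $acc_{\alpha,Z}(\vec x,y)$ expressing the following: the automaton given by $\alpha$ and the values at $\vec x$ exists, and accepts the suffix of $v$ from $y$ followed by $\langle E,Z\rangle$. We construct it by downward induction on $|\alpha|$, following (1).

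- The formula guesses a run on the suffix, using $c$ set variables.
- By Lemma 2(a), existence, initial states, transitions and spawned formulae are determined by comparing boundedly many entries.
- Child number $\gamma$ at position $y'$ is evaluated by $acc_{\alpha\gamma,Z}(\vec x,y',y')$.
- By Lemma 2(b), acceptance of $\langle E,Z\rangle$ from the last state is determined by comparing $\vec x$ and the last $kN$ entries.

Hence $(\alpha,Z)$-acceptance over $H$ is defined by a sentence, and depends only on the order type. We use these sentences to extend the notion to configurations with rational values.

Let $R\ge1$ bound the quantifier ranks of these finitely many sentences. Write $x\equiv y$ if the patterns $x$ and $y$ satisfy the same monadic second-order sentences of rank at most $R$. This equivalence has finitely many classes.

Replacing a block by an equivalent one preserves all such sentences. Indeed, in the $R$-round Ehrenfeucht–Fraïssé game, Duplicator copies moves outside the block and follows her winning strategy inside it. She splits set moves into these two parts. This wins because each outside entry relates to all entries of the block in the same way, both by position and by value.

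The same argument shows that $\equiv$ is a congruence for $\oplus$. So its classes form a finite monoid $M$. Choose a non-empty pattern $g$ for which $[g]M$ has minimal size. For every $y$ we have $[g\oplus y]M\subseteq[g]M$, and minimality gives equality. As $[g]\in[g]M$, there is a $y^*$ with $g\oplus y\oplus y^*\equiv g$. Choosing $y^*$ shortest in its class bounds its length by a constant $n_0$. ∎

### Proof of Lemma 4

*(a)* The letters at the positions bound by $\nu$ are unchanged, so $\nu$ is a submonitor on both traces. If $\nu$ reads head $j\in J$, then all values it binds come from earlier pieces. Each of them compares with $h_j^0$ and $h_j^1$ in the same way. By Lemma 2(a), the transitions and spawned formulae agree.

*(b)* The values of the children started at $i$ are given by acceptance of the configuration $(\vec d;v;E)$. Here $\vec d$ lists the values that these children bind, and $v$ is the suffix of $u(s')$ from $i$. Heads of $J$ before position $i$ do not occur in this configuration, so raising them changes nothing.

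We raise the other heads of $J$ from right to left, working over $\mathbb Q$. We maintain a configuration $(\vec d;vz;E)$ with the same acceptance behaviour as the original one, where $\vec d$ and $v$ refer to the current trace. The word $z$ is initially empty. The invariant is that all entries of $z$ and $E$ exceed $h_j^0$ when head $j$ is next to be raised. It holds initially by assumption.

To raise head $j$, write the configuration as
$$(\vec d;\ x\,h_j^0\,g_j\,y\,z;\ E),$$
where $y$ consists of the pieces after $j$. All values of $y$ lie strictly between $h_j^0$ and $h_j^1$.

Choose an increasing bijection $\pi$ of $\mathbb Q$ with $\pi(h_j^0)=h_j^1$ that fixes all values up to $\max g_j$ and, if $j>1$, all values from $h_{j-1}^1$ on. Then $\pi$ fixes all earlier pieces. Applying it gives the order-isomorphic configuration
$$(\pi(\vec d);\ x\,h_j^1\,g_j\,\pi(y)\,\pi(z);\ \pi(E)).$$
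The tuple $\pi(\vec d)$ is the one bound after raising the head. It differs from $\vec d$ only if position $i$ is that head.

By the invariant, all entries of $\pi(y)$, $\pi(z)$ and $\pi(E)$ exceed $h_j^1$. So no entry outside $g_j$ has a value in $[\min g_j,h_j^1)$. By Lemma 3, we may replace the block $g_j$ by $g_j\,y\,y^*$, placing $y^*$ above $g_jy$ and below $h_j^1$. The result is
$$(\pi(\vec d);\ x\,h_j^1\,g_j\,y\,z';\ \pi(E)),\qquad z'=y^*\,\pi(y)\,\pi(z).$$
This has the required form. All entries of $z'$ and $\pi(E)$ exceed $\max g_j$, so the invariant holds for all earlier heads.

At the end, $|z|\le m(n+n_0)$. The gaps between reserved values are large enough to move $z$ and the final array into $H$ without changing the order type of the configuration. With these values, take $w=z\langle E,Z\rangle$. ∎

### Proof of Theorem 2

*Part 1.* Consider the list of values of the positions that would be peaks if $stop$ came next. It is non-increasing. An event without $stop$ whose largest $p$-value is $d$ removes the entries smaller than $d$ and appends $d$.

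The first $k$ entries can be maintained on their own: remove those smaller than $d$, and append $d$ if fewer than $k$ remain. At the first $stop$, report a violation if there are $k$ entries and they fail $r$. Otherwise report satisfaction.

No earlier prefix is good or bad. A continuation without $stop$ satisfies the policy, whereas $k$ events $\{p(0)\}$ followed by $stop$ with empty $r$ violate it.

*Part 2.* Fix $\zeta$ in the symmetric difference of $Z^0$ and $Z^1$. For $t=(t_1<\dots<t_k)$ in $[m]$, let row $a$ of $E_t$ consist of $N$ consecutive elements of $H$, the $\zeta_a$-th being $h^1_{t_a}$. By the choice of gaps, $E_t$ is a grid above $h_m^0$, and $h^1_{t_a}$ is the only reserved value in $I_a$. Put
$$w_t^0=\langle E_t,Z^0\rangle,\qquad w_t^1=\langle E_t,Z^1\rangle.$$

*Step 1: a tree of constant size.* Let $s'$ be a bit string whose first $k$ ones are at $t$. We define a tree $T(s')$ of submonitors on $u(s')$, all sensitive to $w_t^0,w_t^1$.

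The root belongs to $T(s')$. It is sensitive because the first $k$ peaks have the values $h^1_{t_1},\dots,h^1_{t_k}$, which satisfy $r$ in exactly one of the two continuations.

Suppose $\nu\in T(s')$ is not decisive. For $0\le i\le n$, let $S_i$ be the scenario that uses $w_t^1$ for the positions up to $i$, and $w_t^0$ for the later positions and for the state variables. The state variables have the same values under both continuations. So by (1), the values of $\beta_\nu$ in $S_0$ and $S_n$ differ.

Take the least $i$ for which its values in $S_{i-1}$ and $S_i$ differ. Add to $T(s')$ all sensitive children of $\nu$ started at $i$. These are exactly the children whose variables differ between the two scenarios.

The tree has branching at most $c$ and height at most $l$. So it has at most $C=(c+1)^l$ members, which together bind at most $C$ positions.

*Step 2: transfer.* Let $s$ have ones at $t$. Obtain $s'$ by clearing all other bits before $t_k$, and let $J$ be the set of bits changed. Call $t$ *favourable* for $s$ if no member of $T(s')$ binds a head in $J$. We claim that every adequate set $P$ for $u(s)$ then contains a submonitor that is decisive for $w_t^0,w_t^1$.

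By Lemma 4(a), all members of $T(s')$ are also submonitors on $u(s)$. The root lies in $P\cap T(s')$. Let $\nu\in P\cap T(s')$ not be decisive, and let $S_{i-1},S_i$ be its scenarios from Step 1.

Apply Lemma 4(b) separately at each position, and keep $w_t^0$ for the state variables. This gives two scenarios on $u(s)$ that induce the same assignments as $S_{i-1}$ and $S_i$. By Lemma 4(a), they give $\beta_\nu$ different values. The assignments differ only at the children of $\nu$ in $T(s')$, so adequacy puts one of these children into $P$. As levels decrease, repeating this reaches a decisive member of $P$.

*Step 3: one automaton serves few tuples.* Suppose a submonitor on $u(s)$ does not bind all the heads $t_1,\dots,t_k$. Then its tuple of values misses $E_t$, and by Lemma 2(c) it is not decisive for $w_t^0,w_t^1$.

A submonitor binds at most $l$ positions, so it is decisive for at most $2^l$ tuples $t$. Being decisive depends only on the automaton. Hence the cost of $P$ is at least $2^{-l}$ times the number of favourable tuples.

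*Step 4: many tuples are favourable.* Choose $s$ uniformly at random and fix $t$. With probability $2^{-k}$, all bits at $t$ are 1. Condition on this and on the bits after $t_k$. This fixes $s'$, and hence $T(s')$.

The remaining bits are still independent and uniform. At most $C$ of them belong to heads bound in $T(s')$, and $t$ is favourable if these are all 0. So $t$ is favourable with probability at least $2^{-k-C}$.

By linearity of expectation, some $s$ has at least $2^{-k-C}\binom mk$ favourable tuples. Every adequate set for $u(s)$ then has cost at least
$$2^{-k-C-l}\binom mk .$$
The trace has length $m(|g|+1)$, and $g$, $C$ and $l$ do not depend on $m$. For a given length bound $n$, taking $m=\lfloor n/(|g|+1)\rfloor$ proves part 2.

*Part 3.* A subautomaton of $\mathcal A_{\varphi_k}$ below $k+1$ quantifiers only evaluates the atom $p(f(x,y))$ or its negation. Its submonitor returns a verdict on its first event, so it is not live. Every live submonitor therefore has one of constantly many formulae and a valuation of at most $k$ variables. There are $O(n^k)$ such pairs. ∎

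### Proof of Theorem 3

In the construction of [3], a state is a complete set of formulae from the closure. Its language consists of the traces satisfying exactly those formulae [3, Lemma 3 and the proof of Theorem 6]. So in the uniform scenario of $w$, the variables $X_q$ determine the truth on $w$ of every formula in the closure.

For the given trace $u$, the truth of $top(x)$ or $\psi_{k+1}$ at a position of $u$ is determined by its truth on $w$. These formulae therefore need no children.

It remains to determine $\psi_i$, for $i\le k$, at some position $j_0$. If $j_0=n+1$, the state variables suffice. Otherwise, let $j$ be the first position of the maximum of $u_{j_0}\ldots u_n$.

- If $peak$ holds at $j$ in $uw$, then $j$ is the first peak from $j_0$ on. So $\psi_i$ holds at $j_0$ iff its subformula beginning with $\exists x_i$ holds at $j$.
- If $peak$ fails at $j$, then $w$ has no $stop$, or has a larger value before its first $stop$. So there is no peak among $j_0,\dots,n$, and $\psi_i$ holds at $j_0$ iff it holds on $w$.

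The state variables and the children started at $j$ determine which case applies, and the truth value in that case. Thus each submonitor needs the children of at most one position. Keeping these recursively gives a tree of constant height and branching. ∎
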